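# Nonconvex generalized derivatives of set-valued maps: Limits of the tangential and normal approaches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang characterized the convex-valued generalized derivatives of a set-valued map through its tangent cones and through its coderivative. We show that these characterizations have no algorithmic extension to derivatives whose values are unions of two polytopes. We construct a map $\mathbb R\rightrightarrows\mathbb R^{45}$, all of whose tangent cones are unions of orthants, and a union $K$ of two rational polytopes. It is undecidable which rational translates of $K$ define a derivative of every map with the same first order data. In a larger fixed dimension, deciding this up to a tolerance $\delta$ is EXPTIME-complete, and unconditionally requires time $\delta^{-\Omega(1)}$. For other maps in higher dimensions, both lower bounds hold when $K$ is a union of two equal cubes.

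## 1. Introduction

A set-valued map $S:\mathbb R^n\rightrightarrows\mathbb R^m$ has the Aubin property when its values move locally at bounded speed. This property can be read from the tangent cones of the graph, by the Aubin criterion [7], or from the coderivative, by the Mordukhovich criterion [14]. Pang's generalized derivatives also record the directions in which the values move.

Throughout, maps are locally closed at the reference point $(0,0)\in\operatorname{gph}S$. For a positively homogeneous $H:\mathbb R^n\rightrightarrows\mathbb R^m$, write $(H+\delta)(p)=H(p)+\delta\|p\|\mathbb B$.

**Definition 1.1** (Generalized derivatives [15]). The map $S$ is *pseudo strictly $H$-differentiable* at $(0,0)$ if each $\delta>0$ admits neighborhoods $U,V$ of the origins with
$$S(x)\cap V\subset S(x')+(H+\delta)(x-x')\quad\text{for all }x,x'\in U.$$
We then say that $H$ is a *derivative* of $S$.

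A *prefan* is a positively homogeneous map that has nonempty compact convex values and is bounded on the unit ball. Pang extended both criteria to prefans.

**Theorem 1.2** (Criteria for prefans [16, Theorems 3.8 and 5.4]). *For a prefan $H$, the following are equivalent.*

1. *$H$ is a derivative of $S$.*
2. *$G(p)\cap[-H(-p)]\ne\emptyset$ for all $p\neq0$, whenever $\operatorname{gph}G$ is a limit of tangent cones to $\operatorname{gph}S$ at points tending to $(0,0)$.*
3. *$\min_{y\in H(p)}\langle u,y\rangle\le\langle v,p\rangle$ for all $p\ne0$, all $u$ and all $v\in D^*S(0|0)(u)$.*

*The tangent cones in (2) and the sets $D^*S(0|0)(u)$ in (3) may be replaced by their closed convex hulls.*

We call the four objects in this theorem the *first order data* of $S$. Pang observed that his tangential test fails for a nonconvex $H$ [16, Remark 4.2]. In fact, maps with identical data can have different nonconvex derivatives (Example 4.1). The most one can ask of an extension is therefore that it identify the derivatives which the data guarantee.

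**Definition 1.3** (Forced derivatives). $H$ is *forced* by $S$ if it is a derivative of every map that has the same prefan derivatives as $S$.

If $H$ is forced, then each of the four data guarantees it, by Theorem 1.2. If $H$ is not a derivative of $S$, none of them does. Our lower bounds separate these two cases, so they apply to all four data.

Hardness results for first order tests, such as [18], concern the cost of examining a subdifferential as the dimension grows. Here the dimension is fixed and the data are given explicitly.

Our method is closer to work on games in which one player picks a polytope of velocities and the other picks a velocity in it [1, 11]. Approaching a point within a convex region in such a game is decidable, in polynomial time when the dimension is fixed [5]. Undecidability or EXPTIME-hardness appears once clocks, sampling times or nonconvex state constraints are added [1, 5, 12]. First order data provide none of these features, so we must produce their effect from two convex sets.

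### 1.1. Contributions of this paper

For a nonempty compact $K\subset\mathbb R^m$, define $H_K:\mathbb R\rightrightarrows\mathbb R^m$ by
$$H_K(p)=-|p|K.$$
If $K$ is convex, Theorem 1.2(3) shows that $\{a: H_{K-a}\text{ is forced}\}$ is convex. For a rational polytope $K$ and the maps below, this set is a rational polyhedron. Now let $K$ be a union of two compact convex sets.

- For one map $\mathbb R\rightrightarrows\mathbb R^{45}$, this set can meet a segment in any prescribed nonempty compact subset (Theorem 4.3).
- For the same map and two fixed rational polytopes, membership in this set is undecidable (Theorem 5.1).
- For a map of the same kind in a larger fixed dimension, membership up to a tolerance $\delta$ takes time $\delta^{-\Theta(1)}$, up to a factor polynomial in the input size (Theorem 5.2).

Corollary 6.1 transfers the two lower bounds to unions of two cubes. We have not tried to minimize the dimensions.

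### 1.2. Preliminaries and notation

Tangent cones, normal cones, coderivatives and set limits are as in [17]. We use the maximum norm, so $\mathbb B=[-1,1]^m$. This choice does not affect Definition 1.1. We have $H_K+\delta=H_{K+\delta\mathbb B}$, and $H_K$ is a derivative of $S$ exactly when, for each $\delta>0$,
$$S(x')\cap\big(y+|x'-x|(K+\delta\mathbb B)\big)\ne\emptyset \tag{1.1}$$
for all $(x,y)\in\operatorname{gph}S$ near $(0,0)$ and all $x'$ near $0$.

A direction $q$ is *feasible* for a set $G$ at $y$ if $y+\tau q\in G$ for all small $\tau>0$. A *lattice cube* is an integer translate of $[0,1]^m$. A *coordinate simplex* is the convex hull of two or more of the vectors $\pm e_i$, no two on the same axis.

## 2. A first reduction: From derivatives to viable sets

In this section we construct a map for which every derivative of the form $H_K$ is forced.

**Definition 2.1** (Viable sets and grid sets). Let $\mathcal Q$ be a finite family of polytopes in $\mathbb R^m$. A closed set $G$ is *viable* (compare [3]) if, for all $y\in G$ and $Q\in\mathcal Q$, the set $y+\tau Q$ meets $G$ for arbitrarily small $\tau>0$.

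Suppose $\mathcal Q$ consists of coordinate simplices. A family of lattice cubes is *admissible* if it omits only finitely many lattice cubes and, for each member $J$ and each $Q\in\mathcal Q$, it contains $J+q$ for some vertex $q$ of $Q$. The union of an admissible family is a *grid set*.

Viability is preserved by translations, dilations and finite unions. At every point of a grid set, each $Q$ has a feasible vertex.

**Theorem 2.2** (An extremal map). *Let $\mathcal Q$ be a finite family of coordinate simplices. There is a closed set $C\ni0$ for which the constant map $S:\mathbb R\rightrightarrows\mathbb R^m$, $S(x)=C$, has the following properties.*

*(a) Every tangent cone of $\operatorname{gph}S$ is a union of closed orthants, and*
$$D^*S(0|0)(u)=\begin{cases}\{0\}&\text{if }\max_{q\in Q}\langle u,q\rangle\ge0\text{ for all }Q\in\mathcal Q,\\ \emptyset&\text{otherwise.}\end{cases}$$

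*(b) For a nonempty compact set $K$, the following are equivalent.*

1. *$H_K$ is forced by $S$.*
2. *$H_K$ is a derivative of $S$.*
3. *Every grid set containing $0$ meets $MK$ for every integer $M\geq1$.*
4. *Every viable set containing $0$ meets $K$.*

The proof uses two lemmas.

**Lemma 2.3** (Leaving a box). *Let $G$ be viable, let $y\in G$, and let $Q\in\mathcal Q$ be a coordinate simplex with vertices $q_1,\dots,q_r$. For any $c_1,\dots,c_r\ge0$ there are $s_i\in[0,c_i]$ such that $y+\sum s_iq_i\in G$ and $s_i=c_i$ for some $i$. In particular, if a lattice cube $J$ meets $G$, then so does some $J+q_i$.*

*Proof.* Maximize $\sum s_i$ over the nonempty compact set of $s\in\prod[0,c_i]$ with $y+\sum s_iq_i\in G$. If $s_i<c_i$ for all $i$, viability gives a larger value. For the last statement, take $y\in J\cap G$, and let $c_i$ be the distance from $y$ to the facet of $J$ with outer normal $q_i$. ∎

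**Lemma 2.4** (Blow-up). *Let $\mathcal Q$ be any finite family of polytopes, and let $K$ be nonempty and compact. Suppose $H_{\{0\}}$ and all $H_Q$, $Q\in\mathcal Q$, are derivatives of $S'$, but $H_K$ is not. Then some viable set contains $0$ and misses $K$.*

*Proof.* By (1.1), there are $\delta>0$, points $(x_j,y_j)\to(0,0)$ in $\operatorname{gph}S'$, and $x_j'\to0$ with $t_j=|x_j'-x_j|>0$, such that
$$G_j=(S'(x_j')-y_j)/t_j$$
misses $K+\delta\mathbb B$. Since $H_{\{0\}}$ is a derivative, $\operatorname{dist}(0,G_j)\to0$. By [17, Theorem 4.18], we may assume that $G_j$ converges to a closed set $G$. This set contains $0$ and misses $K$.

Let $y\in G$, $Q\in\mathcal Q$ and $\tau>0$, and choose $w_j\in G_j$ with $w_j\to y$. Starting at $y_j+t_jw_j\in S'(x_j')$, apply (1.1) for $H_Q$ to pass from $x_j'$ to $x_j'+\tau t_j$. Then apply it for $H_{\{0\}}$ to return to $x_j'$. This gives points $w_j+\tau q_j+o(1)\in G_j$ with $q_j\in Q$. Hence $y+\tau Q$ meets $G$. ∎

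*Proof of Theorem 2.2.* There are countably many grid sets. List them as $G_1,G_2,\dots$, with each occurring infinitely often. Their complements $O_j$ are open and bounded. Put $y_j=2^{-j}e_1$, choose $r_j\in(0,8^{-j}]$ with $r_jO_j\subset8^{-j}\mathbb B$, and define
$$C=\mathbb R^m\setminus\bigcup_j(y_j+r_jO_j).$$

**(a)** The cubes $y_j+8^{-j}\mathbb B$ are disjoint and accumulate only at $0$. Near any nonzero point, $C$ therefore agrees with $\mathbb R^m$ or with some $y_j+r_jG_j$. Also $\operatorname{dist}(y,C)=o(\|y\|)$ as $y\to0$, so $T_C(0)=\mathbb R^m$.

Thus every tangent cone of $C$ is a union of orthants and contains a vertex of each $Q$. It follows that every regular normal $w$, and hence every $w\in N_C(0)$, satisfies
$$\min_{q\in Q}\langle w,q\rangle\le0\quad\text{for all }Q\in\mathcal Q. \tag{2.1}$$

Conversely, let $w$ satisfy (2.1). Consider the lattice cubes that lie in $\{y:w_iy_i\le0\text{ for all }i\}$ or in some half-space $\{\pm y_i\ge1\}$. They form an admissible family. For a cube of the first kind, use a vertex with $\langle w,q\rangle\le0$. For one of the second kind, use a vertex off the $i$th axis.

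The vector $w$ is a regular normal to this grid set at $0$. It is therefore a regular normal to $C$ at infinitely many $y_j$, and $w\in N_C(0)$. Since $\operatorname{gph}S=\mathbb R\times C$, this proves (a).

**(b)** The implication (1)⇒(2) is immediate.

(2)⇒(3). Suppose a grid set $G\ni0$ misses $MK$. Then it misses $M(K+\delta\mathbb B)$ for some $\delta>0$. Whenever $G_j=G$, condition (1.1) fails for $x=0$, $y=y_j$ and $x'=Mr_j$.

(3)⇒(4). Suppose a viable set $G\ni0$ misses $K$. The set $\{\|y\|\ge R\}$ is viable, because each $Q$ has a vertex off any given axis. Adjoining it for a large $R$, we may assume that $G$ has bounded complement. Choose $M$ with $\operatorname{dist}(MG,MK)>1$. By Lemma 2.3, the lattice cubes meeting $MG$ form an admissible family. Its union contains $0$ and misses $MK$.

(4)⇒(1). By (a) and Theorem 1.2(3), the prefans $H_{\{0\}}$ and $H_Q$ are derivatives of $S$. Apply Lemma 2.4 to any map $S'$ with the same prefan derivatives as $S$. ∎

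The set $C$ has infinitely many holes, but its coderivative, and hence the question of what it forces, depends only on the finite list $\mathcal Q$.

## 3. A second reduction: From games to two convex sets

We now encode a discrete game in condition (4) of Theorem 2.2. A *position* is a point $\xi=(\xi_0,\dots,\xi_6)\in[0,1]^7$. We call $\xi_0$ its *level* and $\xi_5,\xi_6$ its *switches*. Let $\Gamma\subset[0,1]^7\times[0,1]^7$ be compact, and write $\Gamma(U)$ for the image of $U$ under this relation.

In each round, an opponent resets the switches of the current position to values in $[0,1]$, at least one of which is $1$. This gives a position $\hat\xi$. The player must then choose a next position $\eta$ with $(\hat\xi,\eta)\in\Gamma$.

**Definition 3.1** (Winning positions and traps). A position is *winning* if the player has a strategy under which every play from it is infinite and has levels tending to $0$. For $0<\epsilon\le1$, a closed set $U\subset\mathbb R^7$ is an *$\epsilon$-trap* if:

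- (T1) $\xi_0\ge\epsilon$ on $U$;
- (T2) at each point of $U$, one of $e_5,e_6$ is feasible for $U$;
- (T3) $\Gamma(U+\epsilon\mathbb B)+\epsilon\mathbb B\subset U$.

Fix $\nu\geq1$, and put $k=2\nu+7$ and $m=19+2k=4\nu+33$. Write points of $\mathbb R^m$ as $(w,z,\alpha,\beta)$, where
$$w=(\xi,\eta,\theta)\in\mathbb R^7\times\mathbb R^7\times\mathbb R,\qquad z\in\mathbb R^4,\qquad\alpha,\beta\in\mathbb R^k.$$
Let $B=[0,1]^{14}\times[-1,1]$. We use four regions $R_i\subset B$, each with a list $\mathcal V_i$ of sets of directions.

| $i$ | $R_i$ | members of $\mathcal V_i$ |
|---|---|---|
| 1 | $\theta=-1$ | $\{e_{\xi_5},e_{\xi_6}\}$, and all $\{e_{\eta_j}\}$ and $\{-e_{\eta_j}\}$ |
| 2 | $(\xi,\eta)\in\Gamma$ | $\{e_\theta\}$ |
| 3 | $\theta=1$ | $\{e_{\eta_5},e_{\eta_6}\}$, and all $\{e_{\xi_j}\}$ and $\{-e_{\xi_j}\}$ |
| 4 | $(\eta,\xi)\in\Gamma$ | $\{-e_\theta\}$ |

Let $\mathcal Q_\nu$ consist of the segments $[e_{\alpha_j},e_{\beta_j}]$, $1\le j\le k$, and the simplices
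$$Q_{i,V}=\operatorname{co}\big(V\cup\{e_{z_i}\}\cup\{-e_{z_j}:j\ne i\}\big),\qquad V\in\mathcal V_i.$$
This family does not depend on $\Gamma$. Let $S_\nu$ be the map that Theorem 2.2 assigns to it. For a position $\xi$, let $a(\xi)\in\mathbb R^m$ be the point with $w=(\xi,0,-1)$ and all other coordinates zero.

**Theorem 3.2** (Two convex sets encode a game). *Let $\Gamma$ be a union of $\nu$ nonempty compact convex sets. There is a union $K=K_1\cup K_2$ of two compact convex sets in $\mathbb R^m$ such that, for every position $\xi$:*

*(a) if $\xi$ is winning, then $H_{K-a(\xi)}$ is forced by $S_\nu$;*

*(b) if $\xi$ lies in an $\epsilon$-trap and $0\le\delta<\epsilon/(6k)$, then $H_{K-a(\xi)}+\delta$ is not a derivative of $S_\nu$.*

*If the pieces of $\Gamma$ are rational polytopes, so are $K_1$ and $K_2$.*

The variables $\xi$ and $\eta$ hold successive positions in turn. The variable $z$ makes the directions in $\mathcal V_i$ effective only near $R_i$. The variables $\alpha,\beta$ reduce the number of convex pieces to two.

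*Proof.* Let $P$ be the set of $(w,z)\in B\times[-1,1]^4$ that satisfy at least one of these conditions:

- $z_i=1$ and $w\in R_i$, for some $i$;
- $z_j=-1$ for some $j$;
- $\xi_0=\eta_0=0$.

It is a union of $(2\nu+2)+4+1=k$ nonempty compact convex sets $P_1,\dots,P_k$. Using a variant of the lifting of a union in [4], define
$$K_1=\operatorname{co}\bigcup_{j}\big(P_j\times\{e_j\}\times[0,e_j]\big),\qquad K_2=\operatorname{co}\bigcup_{j}\big(P_j\times[0,e_j]\times\{e_j\}\big).$$
The statement on rational polytopes is clear.

**Step 1: From a winning position, every viable set meets $P$.** Let $G'$ be viable and contain $a(\xi^0)$, where $\xi^0$ is winning. The slice $G=\{(w,z):(w,z,0,0)\in G'\}$ is viable for the simplices $Q_{i,V}$. Suppose it misses $P$. Call $w\in B$ *reached* if $(w,z)\in G$ for some $z\in[-1,1]^4$.

Let $w$ be reached, let $V\in\mathcal V_i$, and suppose the box $w+\sum_{v\in V}[0,c_v]v$ lies in $R_i$. Apply Lemma 2.3 to $Q_{i,V}$, with the bounds $c_v$ for $v\in V$, the bound $1-z_i$ for $e_{z_i}$, and the bounds $1+z_j$ for $-e_{z_j}$. Attaining a bound on $z$ would give a point of $G\cap P$. So some point $w+\sum s_vv$ of the box, with $s_v=c_v$ for at least one $v$, is reached.

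Now suppose $(\xi,\eta,-1)$ is reached, where $\xi$ is the current position of a play. We use the preceding paragraph in three ways.

1. With $V=\{e_{\xi_5},e_{\xi_6}\}$, we reach $(\hat\xi,\eta,-1)$ for some legal move $\hat\xi$ of the opponent.
2. With the singletons in $\mathcal V_1$, we change $\eta$, one coordinate at a time, to the player's reply $\eta'$.
3. With $\{e_\theta\}\in\mathcal V_2$, we reach $(\hat\xi,\eta',1)$.

The next round is carried out symmetrically in $R_3$ and $R_4$, and so on. The levels tend to $0$. By compactness, $G$ contains a point of $B\times[-1,1]^4$ with $\xi_0=\eta_0=0$. That point lies in $P$, a contradiction.

**Step 2: Proof of (a).** By Step 1, $G'$ contains a point $(g,0,0)$ with $g\in P_j$ for some $j$. Lemma 2.3 for the segment $[e_{\alpha_j},e_{\beta_j}]$, with both bounds equal to $1$, gives a point of $G'\cap K$. Now apply Theorem 2.2(b).

**Step 3: A trap gives a viable set away from $P$.** Let $U$ be an $\epsilon$-trap. Define the closed set
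$$W=\{\theta\le0,\ \xi\in U\}\cup\{\theta\ge0,\ \eta\in U\}\subset\mathbb R^{15}$$
and its closed subsets
$$\begin{aligned}W_1&=W\cap\{\theta\ge0\},& W_2&=\{\theta=0,\ \xi\in U,\ \eta\notin\operatorname{int}U\},\\ W_3&=W\cap\{\theta\le0\},& W_4&=\{\theta=0,\ \eta\in U,\ \xi\notin\operatorname{int}U\}.\end{aligned}$$

At a point of $W\setminus W_i$, every $V\in\mathcal V_i$ contains a direction feasible for $W$. For $i=1$, we have $\theta<0$ and $\xi\in U$, so $\eta$ is unrestricted and (T2) applies to $\xi$. For $i=2$, the direction $e_\theta$ can be infeasible only if $\theta=0$ and $\eta\notin U$, and such points of $W$ lie in $W_2$. The cases $i=3,4$ are symmetric.

Put
$$G=(W\times\{0\})\cup\bigcup_{i=1}^4\big(W_i\times[0,\infty)e_i\big)\subset\mathbb R^{19}.$$
At each $(w,z)\in G$, the simplex $Q_{i,V}$ has a feasible vertex. If $z=se_j$ with $s>0$, take $e_{z_i}$ when $j=i$ and $-e_{z_j}$ otherwise. If $z=0$, take $e_{z_i}$ when $w\in W_i$ and a feasible member of $V$ otherwise.

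We claim that
$$\operatorname{dist}(G,P)\ge\epsilon. \tag{3.1}$$
Suppose $(w,z)\in G$ and $(w',z')\in P$ are at distance less than $\epsilon$. Since $z\ge0$, no $z'_j$ equals $-1$. By (T1), $\xi_0'$ and $\eta_0'$ are not both zero. Hence $z_i'=1$ and $w'\in R_i$ for some $i$. Then $z_i>0$, so $w\in W_i$.

For $i=1$, this gives $\theta\ge0$ and $\theta'=-1$, which is impossible. For $i=2$, we have $\xi\in U$ and $(\xi',\eta')\in\Gamma$. By (T3), $\eta'+\epsilon\mathbb B\subset U$, so $\eta\in\operatorname{int}U$, contrary to $w\in W_2$. The other two cases are symmetric. This proves (3.1).

**Step 4: Proof of (b).** Put $\kappa=\epsilon/(6k)$. Let $Z\subset\mathbb R^{2k}$ be the union of $Z_0=[0,2\kappa]^k\times\{0\}$ and the sets
$$Z_i=\{(\alpha,\beta):\ \alpha_i\ge2\kappa,\ \beta_i=0,\ \text{and }0\le\alpha_j\le2\kappa,\ \beta_j\ge0\text{ for }j\ne i\},\qquad 1\le i\le k.$$
On $Z_i$, the directions $e_{\alpha_i}$ and $e_{\beta_j}$, $j\ne i$, are feasible. At the remaining points of $Z_0$, every $e_{\alpha_j}$ is feasible. So $G\times Z$ is viable for $\mathcal Q_\nu$. It contains $a(\xi)$ for each position $\xi\in U$.

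Suppose $(g,\alpha,\beta)\in G\times Z$ and $(g',\alpha',\beta')\in K$ are at distance less than $\kappa$.

If the second point lies in $K_2$, then $\alpha'\le\beta'$ and $\sum\beta'_j=1$. But $(\alpha,\beta)\in Z_0$ gives $\sum\beta_j'<k\kappa<1$, while $(\alpha,\beta)\in Z_i$ gives $\alpha_i'>\kappa>\beta_i'$.

If the second point lies in $K_1$, then $\alpha'$ is a probability vector and $g'\in\sum\alpha_j'P_j$. For some $i$, we have $\alpha_j'<3\kappa$ for all $j\ne i$. Since $P$ has diameter at most $2$, it follows that $\operatorname{dist}(g',P_i)\le6(k-1)\kappa$. Thus $\operatorname{dist}(g,P)<6k\kappa=\epsilon$, contrary to (3.1).

Hence $G\times Z$ misses $K+\delta\mathbb B$ for $\delta<\kappa$, and Theorem 2.2(b) gives (b). ∎

## 4. Examples

The first example uses the nonconvex map $H(p)=\{-p,p\}$ of [16, Remark 4.2]. It shows that no condition on first order data is both necessary and sufficient for this $H$ to be a derivative.

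**Example 4.1** (Equal data, different derivatives). For $j\ge2$, let $I_j=2^{-j}+8^{-j}(-2,2)$. Put
$$C_1=\mathbb R\setminus\bigcup_jI_j,\qquad C_2=C_1\cup\bigcup_j\big(2^{-j}+8^{-j}[-\tfrac12,\tfrac12]\big).$$
The tangent cones of either set are $\mathbb R$ and the two half-lines, each occurring arbitrarily near $0$. The constant maps with values $C_1$ and $C_2$ therefore have the same first order data.

For $y=2^{-j}$ and $t=8^{-j}$, both points $y\pm t$ have distance $t/2$ from $C_2$. So $H$ is not a derivative of the second map.

Now suppose $y\in C_1$, $t>0$, and both points $y\pm t$ have distance greater than $\delta t$ from $C_1$. Then $y-t\in I_j$ and $y+t\in I_i$ with $i<j$. Hence $2t\ge2^{-j-1}$ and $\delta t<2\cdot8^{-j}$, which gives $\delta<8\cdot4^{-j}$. This is impossible when $y$ and $t$ are small enough. So $H$ is a derivative of the first map.

The next two constructions do not use the opponent. Let $\Gamma'\subset[0,1]^5\times[0,1]^5$ be a compact relation on which $\eta_0=\xi_0/2$, and set
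$$\Gamma=\{((\xi,\omega),(\eta,0,0)):(\xi,\eta)\in\Gamma',\ \omega\in[0,1]^2\}. \tag{4.1}$$

**Lemma 4.2** (Games without an opponent). *Let $\xi\in[0,1]^5$ have positive level. If an infinite $\Gamma'$-trajectory starts at $\xi$, then $(\xi,0,0)$ is winning. If the trajectories from $\xi$ have bounded length, then $(\xi,0,0)$ lies in an $\epsilon$-trap for some $\epsilon$.*

*Proof.* The first statement is immediate. For the second, the sets $A_j=(\Gamma')^j(\{\xi\})$ are compact subsets of $\{\xi_0>0\}$, and $A_n=\emptyset$ for some $n$. Put $U_n=\emptyset$. Since $\Gamma'$ is compact, we can choose, in decreasing order of $j$, compact neighborhoods $U_j\subset\{\xi_0>0\}$ of $A_j$ in $\mathbb R^5$ with $\Gamma'(U_j)\subset\operatorname{int}U_{j+1}$.

Their union $U'$ is compact and satisfies $\Gamma'(U')\subset\operatorname{int}U'$. By compactness, $U'\times\mathbb R^2$ is an $\epsilon$-trap for small $\epsilon$. ∎

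**Theorem 4.3** (Every compact set occurs). *There is a coordinate vector $e\in\mathbb R^{45}$ with the following property. For every nonempty compact $A\subset[0,1]$, there is a union $K$ of two compact convex sets such that*
$$\{t\in[0,1]:H_{K-te}\text{ is forced by }S_3\}=A.$$

*Proof.* Let $\Gamma'$ consist of the following transitions, restricted to the unit cubes:
$$\begin{aligned}(\lambda,0,0,x,0)&\mapsto(\lambda/2,1,1,x,y),&&(x,y)\in\operatorname{co}\{(s,s-s^2):s\in A\},\\(\lambda,1,1,x,y)&\mapsto(\lambda/2,1,1,x^+,4y-x^+),&&x^+=\min\{2x,2-2x\}.\end{aligned}$$
This is a union of three compact convex sets. The second transition expresses the classical relation between the parabola and the tent map [8]. Since $x^+(2-x^+)=4x(1-x)$, it multiplies the defect $x-x^2-y$ by $4$.

Start at $(1,0,0,t,0)$. If $t\in A$, the choice $y=t-t^2$ gives an infinite trajectory. If $t\notin A$, the defect after the first step is the variance of a probability measure on $A$ with mean $t$. It is therefore at least $\operatorname{dist}(t,A)^2$. The defect is at most $1/4$ on the unit square, so the trajectories have bounded length.

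Apply Lemma 4.2 and Theorem 3.2, and translate $K$ by $-a(1,0,\dots,0)$. ∎

## 5. Lower bounds: Undecidability and exponential time

Recall that a set is $\Pi^0_1$-complete if it is many-one equivalent to the complement of the halting problem.

**Theorem 5.1** (Undecidability). *There is a union $K$ of two rational polytopes in $\mathbb R^{45}$ for which*
$$\{a\in\mathbb Q^{45}:H_{K-a}\text{ is forced by }S_3\}$$
*is $\Pi_1^0$-complete.*

One might hope that a small error in $H$ removes the difficulty. For fixed $S$ and $K$, the *tolerance problem* has as input a rational vector $a$ and a rational $\delta\in(0,1)$, written in binary. The answer must be "yes" if $H_{K-a}$ is forced, and "no" if $H_{K-a}+\delta$ is not a derivative of $S$. Either answer is allowed otherwise. Running times refer to deterministic multitape Turing machines, and $L$ denotes the input size.

**Theorem 5.2** (The cost of a tolerance). *There are $\nu$ and a union $K$ of two rational polytopes such that the tolerance problem for $S_\nu$ and $K$ has the following properties.*

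*(a) It can be solved in time $\delta^{-O(1)}L^{O(1)}$.*

*(b) It is EXPTIME-hard under polynomial time reductions.*

*(c) For some $\gamma>0$, it cannot be solved in time $\delta^{-\gamma}L^{O(1)}$.*

### 5.1. Machines as polyhedral relations

We use the standard encoding of machines by piecewise affine maps [10, 13]. The connection between perturbed computations and $\Pi^0_1$ goes back to [2].

A machine has states $0,\dots,N$ and two binary stacks, each padded below with zeros. State $0$ accepts. Every other state is rejecting, existential or universal.

In an existential or universal state $\sigma$, the machine pops a symbol $s$ from a designated stack $j(\sigma)$. It then follows one of two instructions $b\in\{1,2\}$, which depend on $(\sigma,s)$. An instruction gives a new state $\sigma'$ and a word to push on each stack. Acceptance requires one accepted successor at an existential state, and two at a universal state.

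Such machines simulate deterministic and alternating Turing machines by storing the two halves of the tape on the stacks [9]. The stack heights then change by at most a constant times the space used.

Encode a stack $s_1s_2\dots$ by $\sum2s_i3^{-i}$. Its code lies in $[2s_1/3,(2s_1+1)/3]$. An instruction acts on the pair $\zeta$ of stack codes by a rational affine map $\Phi_{\sigma,s,b}$ with diagonal linear part. The $j$th diagonal entry is $3^{-d}$ when the height of stack $j$ increases by $d$.

Encode the state $\sigma$ by $c_\sigma=(\sigma/N,\sigma^2/N^2)$. Given $\rho\in\{\frac12,1\}$, let $\Gamma_{\sigma,s,b}$ be the rational polytope of transitions
$$(\lambda,c_\sigma,\zeta,\omega)\mapsto(\rho\lambda,c_{\sigma'},\Phi_{\sigma,s,b}(\zeta),0,0). \tag{5.1}$$
Here $\lambda\in[0,1]$, $\zeta,\omega\in[0,1]^2$ and $\zeta_{j(\sigma)}\in[2s/3,(2s+1)/3]$. If $\sigma$ is universal, we also require $\omega_b=1$.

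An input is represented by the position with level $1$, zero switches, and the codes of the initial configuration.

### 5.2. Proofs of the lower bounds

*Proof of Theorem 5.1.* Take a deterministic universal machine. Its nonfinal states are existential and its two instructions always agree. Let $\rho=\frac12$ and
$$\Gamma=\Gamma^0\cup\Gamma^1,\qquad\Gamma^s=\operatorname{co}\bigcup_\sigma\Gamma_{\sigma,s,1}.$$
This relation has the form (4.1). Repeating a piece, we regard it as a union of three rational polytopes.

Each $c_\sigma$ is an extreme point of the convex hull of the state codes. So a transition in $\Gamma^s$ that starts with the code $c_\sigma$ belongs to $\Gamma_{\sigma,s,1}$, and there is none if $\sigma$ is final. The only maximal trajectory from an input position $\xi$ is therefore the computation on that input.

By Lemma 4.2 and Theorem 3.2, $H_{K-a(\xi)}$ is forced exactly when the machine does not halt. This proves hardness.

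For membership in $\Pi^0_1$, use condition (3) of Theorem 2.2. An admissible family is specified by the finitely many cubes it omits. Admissibility, and whether the union contains $0$ and misses $M(K-a)$, can be decided from this list. So the vectors $a$ for which $H_{K-a}$ is not forced can be enumerated. ∎

*Proof of Theorem 5.2.* **(a)** This part holds for every $\nu$ and every fixed finite union $K$ of rational polytopes. Put $M=\lceil1/\delta\rceil$, and mark the lattice cubes that meet $M(K-a)$. Then repeatedly mark any cube $J$ such that, for some $Q\in\mathcal Q_\nu$, the cubes $J+q$ are marked for all vertices $q$ of $Q$. Answer "yes" exactly when $[0,1]^m$ is marked.

Each $Q$ has a vertex off any given axis, so marking never leaves the smallest box containing the initially marked cubes. That box has $O(M^m)$ cubes, which gives the time bound.

The unmarked cubes form an admissible family whose union misses $M(K-a)$. If $H_{K-a}$ is forced, Theorem 2.2 shows that $[0,1]^m$ is marked.

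If $H_{K-a}+\delta$ is not a derivative, some viable $G\ni0$ has $\operatorname{dist}(MG,M(K-a))>1$. No cube meeting $MG$ is marked initially. By Lemma 2.3, none is marked later. So $[0,1]^m$ is unmarked.

**(b) and (c)** Choose a language $\mathcal L\in\mathrm{DTIME}(2^{O(n)})$ that is EXPTIME-hard and is not in $\mathrm{DTIME}(2^n)$. One can take the disjoint union of a padded EXPTIME-complete language and a language given by the time hierarchy theorem [9].

By [6], $\mathrm{DTIME}(2^{O(n)})$ equals alternating linear space. After adding a step counter, we obtain a machine as in Section 5.1 that decides $\mathcal L$. On inputs of length $n$, all its computations halt within $T=2^{c_0n}$ steps. Its stack heights stay within $h=c_0n$ of their initial values. Here $c_0$ is a fixed integer.

Let $\rho=1$. Let $\Gamma$ be the union of all the polytopes (5.1) and the polytope
$$\{\xi\in[0,1]^7:\xi_1=\xi_2=0\}\times\{0\}.$$
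The last piece sends accepting positions to $0$ and lets the play stay there. This fixes $\nu$, and Theorem 3.2 gives $K$.

If the input is accepted, its position is winning. At an existential state, the player chooses an accepted successor. At a universal state, the player follows an instruction whose switch is $1$.

Suppose the input is rejected. Form a tree of rejected configurations, starting from the initial one. Keep both successors of each existential node. At each universal node $v$, keep one rejected successor, given by an instruction $b(v)$. Put
$$\epsilon=\frac1{10\,N\,T\,9^{h}}.$$
Consider a node $v$ of depth $i$, with state $\sigma$, stack codes $\zeta^v$, and net height changes $h_1,h_2\in[-h,h]$. Let $U_v$ be the set of $(\lambda,c,\zeta,\omega)\in\mathbb R^7$ with
$$|\lambda-1|\le2i\epsilon,\qquad\|c-c_\sigma\|\le\epsilon,\qquad|\zeta_j-\zeta_j^v|\le2i\epsilon\,3^{h-h_j}\quad(j=1,2).$$
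If $\sigma$ is universal, we also require $\omega_{3-b(v)}\le\frac12$.

The finite union $U=\bigcup_vU_v$ contains the input position. It satisfies (T1) because $\lambda\ge\frac45$, and (T2) because each $U_v$ leaves a switch unrestricted.

To check (T3), take a transition of $\Gamma$ that starts in $U_v+\epsilon\mathbb B$. Its state code is within $2\epsilon<1/N$ of $c_\sigma$, so it uses the state $\sigma$. In particular, $v$ is not a leaf. Its stack codes satisfy
$$|\zeta_j-\zeta_j^v|\le(2i+1)\epsilon\,3^{h-h_j}<\tfrac13,$$
so it pops the correct symbol. If $\sigma$ is universal, then $\omega_{3-b(v)}<1$, so it uses the instruction $b(v)$.

The transition thus follows the instruction leading to a child $v'$ of $v$. Let $h_j'$ be the net height changes at $v'$. The endpoint of the transition has the state code of $v'$, zero switches, level error at most $(2i+1)\epsilon$, and stack errors at most $(2i+1)\epsilon\,3^{h-h_j'}$. Since $3^{h-h_j'}\ge1$, every point within $\epsilon$ of this endpoint lies in $U_{v'}$. So $U$ is an $\epsilon$-trap.

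By Theorem 3.2, the instance with $a=a(\xi)$ and $\delta=\epsilon/(7k)$, where $\xi$ is the input position, decides membership in $\mathcal L$. It can be computed in polynomial time, which proves (b).

Moreover, $\delta\ge2^{-c_1n}$ for a constant $c_1$. An algorithm as in (c) with $\gamma=1/(2c_1)$ would decide $\mathcal L$ in time $2^{n/2}n^{O(1)}$, a contradiction. ∎

## 6. An application: Unions of two cubes

So far the tangent cones have been unions of orthants, and the machine has been stored in $K$. We can store it in the first order data instead. The map $H_{\mathbb B}$ expresses the Aubin property with modulus at most $1$ in the maximum norm. Two translates of $\mathbb B$ already give both lower bounds.

**Corollary 6.1** (Two cubes). *Put*
$$K'=\big([-2,0]^r\times[-1,1]^r\big)\cup\big([-1,1]^r\times[-2,0]^r\big).$$
*For some $r$ and some $S':\mathbb R\rightrightarrows\mathbb R^{2r}$, it is undecidable whether $H_{K'-a}$ is forced by $S'$, given $a\in\mathbb Q^{2r}$. For some, possibly different, $r$ and $S'$, the tolerance problem satisfies (b) and (c) of Theorem 5.2. In both cases $\operatorname{gph}S'$ has finitely many tangent cones, each a finite union of rational polyhedral cones.*

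*Proof.* Let $S=S_\nu$ and $K=K_1\cup K_2$ come from Theorem 5.1 or Theorem 5.2. The distance to a rational polytope is a maximum of finitely many rational affine functions. So, for some $r$ and a small rational $c>0$, we can write
$$c\operatorname{dist}(y,K_j)=\max_{i\le r}\varphi_i^j(y),\qquad j=1,2,$$
with rational affine functions satisfying $|\varphi_i^j|\le1$ on $K$. The affine map $\Lambda=(\varphi^1,\varphi^2)$ satisfies
$$\Lambda(K)\subset K',\qquad\operatorname{dist}(\Lambda y,K')\ge c\operatorname{dist}(y,K). \tag{6.1}$$
Its linear part $A$ is injective, because $\operatorname{dist}(\cdot,K_1)$ is coercive.

Let $S'(x)=AS(x)$. Its tangent cones have the stated form. By (1.1), it has the prefan derivatives $H_{\{0\}}$ and $H_{AQ}$ for $Q\in\mathcal Q_\nu$.

Suppose $H_{K'-\Lambda a}$ is not forced by $S'$. Lemma 2.4 gives a set $G'\ni0$ that is viable for the polytopes $AQ$ and misses $K'-\Lambda a$. The preimage $A^{-1}G'$ is viable for $\mathcal Q_\nu$, contains $0$, and misses $K-a$. So $H_{K-a}$ is not forced by $S$.

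On the other hand, let $\delta\ge0$, and suppose $H_{K'-\Lambda a}+c\delta$ is a derivative of $S'$. Then (1.1) and (6.1) show that $H_{K-a}+\delta$ is a derivative of $S$.

Thus $(a,\delta)\mapsto(\Lambda a,c\delta)$ preserves both required answers, in the exact problem and in the tolerance problem. ∎

## References

1. R. Alur, V. Forejt, S. Moarref and A. Trivedi, *Safe schedulability of bounded-rate multi-mode systems*, arXiv:1302.0745.
2. E. Asarin and A. Bouajjani, *Perturbed Turing machines and hybrid systems*, Proc. LICS 2001.
3. J.-P. Aubin, *Viability Theory*, Birkhäuser, 1991.
4. E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Appl. Math. 89 (1998).
5. D. Bhave, S. Jha, S. N. Krishna, S. Schewe and A. Trivedi, *Bounded-rate multi-mode systems based motion planning*, arXiv:1412.3670.
6. A. K. Chandra, D. C. Kozen and L. J. Stockmeyer, *Alternation*, J. ACM 28 (1981).
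7. A. L. Dontchev, M. Quincampoix and N. Zlateva, *Aubin criterion for metric regularity*, J. Convex Anal. 13 (2006).
8. M. Hata and M. Yamaguti, *The Takagi function and its generalization*, Japan J. Appl. Math. 1 (1984).
9. J. E. Hopcroft and J. D. Ullman, *Introduction to Automata Theory, Languages, and Computation*, Addison-Wesley, 1979.
10. P. Koiran, M. Cosnard and M. Garzon, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci. 132 (1994).
11. N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.
12. S. N. Krishna, A. Kumar, F. Somenzi, B. Touri and A. Trivedi, *The reach-avoid problem for constant-rate multi-mode systems*, arXiv:1707.04151.
13. C. Moore, *Generalized shifts: Unpredictability and undecidability in dynamical systems*, Nonlinearity 4 (1991).
14. B. S. Mordukhovich, *Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions*, Trans. Amer. Math. Soc. 340 (1993).
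15. C. H. J. Pang, *Generalized differentiation with positively homogeneous maps: Applications in set-valued analysis and metric regularity*, arXiv:0907.5439.
16. C. H. J. Pang, *Characterizing generalized derivatives of set-valued maps: Extending the tangential and normal approaches*, arXiv:1106.2338.
17. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
18. Y. Ye, *Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses*, arXiv:2605.10219.
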